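# Federated Learning over Many Edge Servers with Slow or No Backhaul: Near-Optimal Round Complexity under Independent Roaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding edge servers lets more devices take part in each round of federated learning (FL), but it also separates the data that variance reduction must combine. We study $N$ devices divided evenly among $K$ servers, each serving $m$ devices per round on average. An active device independently roams to a uniformly random server with probability $\mu\le 1/2$. The backhaul has arbitrary latency or is absent. For smooth nonconvex losses with heterogeneous data, we determine the minimax number of rounds up to polylogarithmic factors, when $N$ and the dimension are large and the target error is small. The upper bound is attained by a new algorithm, FedRoam. It uses quantized gradient uploads and occasional unquantized packets that devices carry between servers. The lower bound holds for all randomized protocols with the same per-round budget of gradient evaluations, even with unlimited memory and message sizes. With exact local gradients, and up to the same factors, two consequences follow. No backhaul is needed for the full speedup while $K\le\mu N^{1/3}$. Roaming also reduces the cost of a backhaul latency $D$ from $D$ rounds per optimization step to at most $\sqrt{D/(\mu m)}$.

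## I. Introduction

Heterogeneous data and partial participation make the updates received by an edge server noisy. Control variates remove much of this noise, and they can be maintained over a quantized uplink. Wang, Xu, You, Shao and Quek [1] combine these ideas in FedQVR. They close by asking what happens when many edge servers share the communication load.

Two extreme cases are understood. Let $L$ be the smoothness constant, $\Delta$ the initial objective gap and $\epsilon$ the target squared gradient norm, and suppose that local gradients are exact. One server sampling $m$ of $N$ devices can finish in about $(1+\sqrt N/m)L\Delta/\epsilon$ rounds [3], [4]. With an instantaneous backhaul, $K$ servers act as one, and $m$ becomes $Km$.

The question is what lies between these cases. Each server mostly sees its own cell, whose data need not resemble the population. The average control variate, on which FedQVR relies, is split among the servers. Waiting for all of them before every step repairs both problems, but pays the inter-server latency at every step.

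Roaming devices help in two ways. They give each server a small unbiased sample of the whole population, and they carry information between servers. We determine how much these two effects are worth together.

### A. Contributions

Let $s=\sigma^2/(B\epsilon)$, where $\sigma^2$ is the variance of a sample gradient and $B$ is the number of sample gradients that an active device can evaluate in a round. Define

$$
\tau=\min\Big\{D,\ \frac{1+\sqrt{\mu N/K}}{\mu m}\Big\},\qquad
\kappa=\min\Big\{\tau,\ \sqrt{\frac{\tau}{\mu m}}+\frac{s}{\mu m}\Big\}, \tag{1}
$$

with $\kappa=\tau=D$ if $\mu=0$. Under the independent roaming model of Section III, for large $N$, large dimension and small $\epsilon$, we show that the minimax number of rounds is

$$
\frac{L\Delta}{\epsilon}\Big(1+\frac{\sqrt N+s}{Km}+\kappa\Big) \tag{2}
$$

up to polylogarithmic factors. Thus $\kappa$ is the price per step of an imperfect backhaul.

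- **Algorithm.** FedRoam attains (2). One server takes frequent steps using its roaming visitors, and the whole network corrects it at longer intervals. Each device stores three model-sized vectors and $O(K)$ scalars (Theorem 1).
- **Lower bound.** No protocol improves on (2) by more than a factor $O(\log^2(2K))$, even if it knows all future device movements (Theorem 2).
- **A threshold for the number of servers.** With exact gradients and no backhaul, the rate of an instantaneous backhaul is attained up to logarithms while $K\le\mu N^{1/3}$. For $\mu N^{1/3}\le K\le\mu N$, a term decreasing only as $K^{-1/4}$ overtakes the term $\sqrt N/(Km)$ (Corollary 1).

**Synopsis:** Section II discusses earlier work and Section III defines the model. Section IV gives the algorithm and its guarantee, Section V gives the lower bound, and Section VI concludes. All proofs are in the supplementary materials.

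## II. Related Works

**Variance-reduced FL with one server:** SCAFFOLD [2] corrects local updates by control variates, and FedQVR [1] does so with one quantized upload. The conditions in [1] give a leading term of order $(N/m)L\Delta/\epsilon$. FRECON [3] and DASHA-PP [4] obtain the factor $\sqrt N/m$ from gradient differences. Peng, Tang and Jia [5] prove that $\sqrt N$ is necessary for individually smooth finite sums. FedRoam borrows normalized steps from SPIDER [6], nested differences from SNVRG [7], and the compressed control-variate update used in [1], [8].

**Multiple servers and mobility:** Hierarchical FL synchronizes edge servers through a cloud [9], possibly with gradient corrections at both levels [10]. FedMes [11] connects servers through devices in overlapping cells, and EdgeFLow [12] moves a model between base stations. The effect of mobility on particular hierarchical algorithms is analyzed in [13], [14]. To our knowledge, no earlier work gives matching upper and lower bounds in the number of servers, the roaming rate and the latency.

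The use of mobile relays goes back to Grossglauser and Tse [15]. Neely and Modiano [16] showed that redundant copies give square-root delays, and the square root in $\tau$ has the same origin. Our broadcast is randomized rumor spreading [17].

**Lower bounds:** Nonconvex lower bounds for fixed networks appear in [18], [19]. Our hard instance adapts the dense weak hiding construction of [5]. It also uses random rotations [20], [21] and confines sample noise to the end of the discovered chain, as in [22]. The new parts are the hiding of information at three levels (cell, device and sample) and its analysis under random contacts.

## III. System Model and Problem Formulation

There are $K\ge2$ edge servers and $N=Kn$ devices. Device $i$ has a home server $h(i)$, and each server is home to $n$ devices. Fix $0<m\le n$ and $0\le\mu\le1/2$, and put $q=m/n$ and $\nu=\mu m$.

Independently across devices and rounds, each device is *active* with probability $q$. An active device attaches to its home with probability $1-\mu$. Otherwise it *roams* and attaches to a uniformly random server, possibly its home. We call these outcomes the *contacts*. On average, a server meets $m$ devices per round, of which $\nu$ are roaming.

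In a round, each server broadcasts to its attached devices, which then compute and upload. A backhaul message sent at the end of round $r$ arrives at the end of round $r+D$. The value $D=\infty$ means that there is no backhaul. We assume $\tau<\infty$.

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural unless a base is shown.

### A. Federated learning

Device $i$ holds a finite dataset $\mathcal D_i$. The objective is

$$
f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\frac1{|\mathcal D_i|}\sum_{\xi\in\mathcal D_i}f_i(\theta;\xi),\qquad\theta\in\mathbb R^d .
$$

An active device may evaluate $f_i(\cdot;\xi)$ and its gradient $B\ge2$ times per round, at points and samples chosen adaptively. Training starts from $\theta^0=0$.

**Assumption 1.** Each $f_i$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\frac1N\sum_i\|\nabla f_i(0)\|^2\le G^2$.

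**Assumption 2.** For $\xi$ uniform in $\mathcal D_i$, $\mathbb E\|\nabla f_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma^2$ for all $i$ and $\theta$.

The data may depend arbitrarily on the home cell, but they are fixed before the contacts are drawn. The constant $G$ will appear only in logarithms. A protocol *solves* the problem if, on every such instance, its output satisfies $\|\nabla f(\hat\theta)\|^2\le\epsilon$ with probability at least $2/3$.

### B. Review of FedQVR

In FedQVR, device $i$ keeps a control variate $c_i$ that tracks its gradient. The device changes $c_i$ only by a multiple of its quantized upload. The server can therefore maintain the average of the $c_i$ exactly.

With many servers, successive increments of $c_i$ reach different places. We let each server keep a *ledger* of the increments it has received, so that the average control variate is the average of the ledgers.

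### C. Quantized transmission

As in [1], the quantizer is unbiased with relative variance at most one. This is achievable with $O(1)$ bits per coordinate [23].

**Assumption 3.** Each call of $\mathcal Q$ uses fresh randomness, $\mathbb E\mathcal Q(z)=z$, and $\mathbb E\|\mathcal Q(z)-z\|^2\le\|z\|^2$.

Downlink, backhaul and relayed packets are not quantized.

## IV. Proposed FedRoam Algorithm and Its Theoretical Analysis

### A. Algorithm development

Server 1 holds the model. It uses two network operations. **Broadcast** delivers a packet from server 1 to all servers. **Average** gives server 1 an approximation of $\frac1K\sum_kS_k$, where server $k$ holds the vector $S_k$.

Without a backhaul, a sender does not know which copies of its packet will arrive, so ordinary gossip produces a randomly weighted average. The construction behind the next lemma measures these weights and corrects them.

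**Lemma 1.** *Let $0<\delta<1/2$. Each operation can be run in a predetermined number $O((1+\tau)\log^2(K/\delta))$ of rounds. Outside an event of probability at most $\delta$, determined by the contacts in those rounds, Broadcast reaches every server and Average has error at most $\frac\delta K\sum_k\|S_k\|$. The packets used by Average contain one vector and $K$ scalars.*

Set

$$
Z=N+s+\frac{L\Delta+G^2}{\epsilon},\qquad \delta=\frac1{100Z^3},\qquad \hat\tau=(1+\tau)\log^2Z .
$$

Let $g_i(\theta)$ be the average of $\lfloor B/2\rfloor$ fresh sample gradients. Its variance is at most $3s\epsilon$. FedRoam is built from two procedures.

**Refresh$(\theta,r)$.** Broadcast $\theta$. For $r$ rounds, each active device uploads $z=\mathcal Q(g_i(\theta)-c_i)$ and adds $z/2$ to $c_i$. Its current server adds $z/(2n)$ to its ledger. Return the Average of the ledgers.

**Poll$(\phi,b)$.** This estimates $\frac1N\sum_i\mathbb E\phi_i$, where device $i$ computes $\phi_i$ afresh at each activation. There are two implementations.

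- *Local.* For $r=\lceil b/\nu\rceil$ rounds, the roaming devices at server 1 upload $\mathcal Q(\phi_i)$. Return the sum divided by $\nu r$.
- *Global.* Broadcast the points defining $\phi$. For $r=\lceil b/(Km)\rceil$ rounds, all active devices upload $\mathcal Q(\phi_i)$. Each server divides its sum by $mr$. Return the Average of these vectors.

The faster implementation is used. It takes $O(\mathcal T(b))$ rounds, where

$$
\mathcal T(b)=1+\min\Big\{\frac b\nu,\ \hat\tau+\frac b{Km}\Big\}.
$$

Let $P=2^J\in[\sqrt N,2\sqrt N)$. For $0\le j\le J$, define

$$
a_j=\frac{\mathcal T(4^j+s)}{2^j},\qquad
\gamma_j=\frac{\sqrt{a_j}}{\sum_{l=0}^J\sqrt{a_l}},\qquad
b_j=\frac{4^j+s}{\gamma_j}.
$$

> **Algorithm 1: FedRoam**
>
> **Input:** zero control variates and ledgers, $\eta=\sqrt\epsilon/L$, and $T=P+\lceil L\Delta/\epsilon\rceil$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $P$ divides $t$, let $r=\lceil 2q^{-1}\log Z\rceil$ for $t=0$ and $r=\lceil3/q\rceil$ otherwise. Compute $\hat c=\mathrm{Refresh}(\theta^t,r)$, and then $v^t=\hat c+\mathrm{Poll}(g_i(\theta^t)-c_i,\ b_J)$.
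> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Compute $v^t=v^{t'}+\mathrm{Poll}(g_i(\theta^t)-g_i(\theta^{t'}),\ b_j)$.
> 3. Set $\theta^{t+1}=\theta^t-\eta v^t/\|v^t\|$, with no move if $v^t=0$.
>
> **Output:** a uniformly random one of $\theta^0,\dots,\theta^{T-1}$.

### B. Inter-device variance reduction across servers

With exact gradients, a gradient difference over $\lambda$ steps needs about $\lambda^2$ sampled devices. Per step, a local poll for it costs $\lambda/\nu$ rounds, whereas the latency of a global poll costs about $\tau/\lambda$. The smaller of the two is never more than $\sqrt{\tau/\nu}$. This explains the square root in $\kappa$.

The next lemma shows that the poll sizes $b_j$ are large enough.

**Lemma 2.** *Under Assumptions 1–3, all network operations in Algorithm 1 succeed with probability at least $0.97$. Conditionally on this event, $\mathbb E\|v^t-\nabla f(\theta^t)\|\le C\sqrt\epsilon$ for every $t<T$.*

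### C. Convergence analysis

**Theorem 1.** *In the model of Section III and under Assumptions 1–3, FedRoam, run with $\epsilon$ replaced by a sufficiently small constant multiple of it, solves the problem in at most*

$$
C\Big(\frac{L\Delta}{\epsilon}+\sqrt N\log Z\Big)\Big(\frac{\sqrt N+s}{Km}+(1+\kappa)\log^2Z\Big)
$$

*rounds.*

**Remark 1.** Every gradient upload is one quantized vector. When devices act as relays, each server receives at most one unquantized packet in each block of $2\lceil\tau\rceil$ rounds. A packet holds at most two vectors and $O(K)$ scalars, and a device stores one packet besides $c_i$. Server 1 stores $O(\log N)$ vectors.

## V. A Lower Bound for All Protocols

We now allow unlimited memory, unquantized messages of any size, shared randomness and advance knowledge of all contacts. The output may depend on everything observed anywhere in the network.

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that the following holds in the model of Section III, under Assumptions 1 and 2. Suppose that*

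$$
N\ge C_0,\qquad L\Delta/\epsilon\ge C_0\sqrt N,\qquad G^2\ge C_0N\epsilon,
$$

*and that $d$ is sufficiently large in terms of the other parameters. Then every protocol that solves the problem in $R$ rounds has*

$$
R\ge c\,\frac{L\Delta}{\epsilon}\Big(1+\frac{\sqrt N+s}{Km}+\frac{\kappa}{\log^2(2K)}\Big).
$$

If also $L\Delta/\epsilon\ge\sqrt N\log Z$, the two theorems establish (2) within a factor $O(\log^2Z\,\log^2(2K))$. The following corollaries hold under these conditions and within this factor. They follow by substitution in (1).

**Corollary 1 (no backhaul).** *If $D=\infty$, $\mu>0$ and $\sigma=0$, the minimax number of rounds is*

$$
\frac{L\Delta}{\epsilon}\Big(1+\frac{\sqrt N}{Km}+\frac{1+(\mu N/K)^{1/4}}{\mu m}\Big).
$$

*The last term is at most twice the middle term if $K\le\mu N^{1/3}$, and exceeds it otherwise.*

**Corollary 2 (slow backhaul).** *If $\tau=D$ and $\sigma=0$, the minimax number of rounds is*

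$$
\frac{L\Delta}{\epsilon}\Big(1+\frac{\sqrt N}{Km}+\min\Big\{D,\sqrt{\frac{D}{\mu m}}\Big\}\Big).
$$

**Remark 2.** Take $\sigma=0$, no backhaul, constant $\mu$ and $m$, and $K$ of order $N^{1/3}$. Ignoring logarithms, one server running the methods of [3], [4] on its visitors spends $N^{1/2}$ rounds per step. Synchronizing all servers through devices at every step spends $N^{1/3}$. FedRoam spends $N^{1/6}$, and this exponent is optimal.

**Remark 3.** When $\sigma=0$, the lower bound does not depend on $B$. In high dimension, additional local updates therefore cannot replace roaming or backhaul.

## VI. Conclusion

We have characterized, up to polylogarithmic factors, the round complexity of high-dimensional nonconvex FL over many edge servers with independently roaming devices. Visitors supply frequent unbiased corrections at one server, so the network needs to be synchronized only occasionally. With exact gradients, the devices can perform this synchronization themselves, at a loss of only logarithmic factors, for up to $\mu N^{1/3}$ servers.

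The analysis uses independence across rounds and uniform roaming destinations. It does not cover persistent or geographically local movement, and we have not optimized constants or run experiments. Those mobility models and the remaining logarithmic gap are left open.

## References

[1] S. Wang, Y. Xu, C. You, M. Shao and T. Q. S. Quek, "Communication-efficient federated learning by quantized variance reduction for heterogeneous wireless edge networks," arXiv:2501.11267.

[2] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[3] H. Zhao, K. Burlachenko, Z. Li and P. Richtárik, "Faster rates for compressed federated learning with client-variance reduction," arXiv:2112.13097.

[4] A. Tyurin and P. Richtárik, "A computation and communication efficient method for distributed nonconvex problems in the partial participation setting," NeurIPS, 2023.

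[5] Y. Peng, Z. Tang and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[6] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[7] D. Zhou, P. Xu and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[8] K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[9] L. Liu, J. Zhang, S. H. Song and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," IEEE ICC, 2020.

[10] W. Fang et al., "Hierarchical federated learning with multi-timescale gradient correction," NeurIPS, 2024.

[11] D.-J. Han, M. Choi, J. Park and J. Moon, "FedMes: Speeding up federated learning with multiple edge servers," IEEE J. Sel. Areas Commun., 2021.

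[12] Y. Shi, Q. Hou, P. Fan and K. B. Letaief, "EdgeFLow: Serverless federated learning via sequential model migration in edge networks," arXiv:2603.02562.

[13] C. Feng et al., "Mobility-aware cluster federated learning in hierarchical wireless networks," IEEE Trans. Wireless Commun., 2022.

[14] T. Chen et al., "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv preprint, 2024.

[15] M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," IEEE/ACM Trans. Netw., 2002.

[16] M. J. Neely and E. Modiano, "Capacity and delay tradeoffs for ad hoc mobile networks," IEEE Trans. Inf. Theory, 2005.

[17] R. Karp, C. Schindelhauer, S. Shenker and B. Vöcking, "Randomized rumor spreading," FOCS, 2000.

[18] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," ICML, 2021.

[19] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

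[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[21] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[22] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[23] D. Alistarh et al., "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

---

# Supplementary Materials

## VII. Proof of Lemma 1

If $\tau=D$, use the backhaul. Otherwise $\tau=(1+\sqrt{\mu n})/\nu$, and we put $H_0=\lceil\tau\rceil$.

**Exchanges.** An *exchange* lasts $2H_0$ rounds. In the first half, every server broadcasts a fixed packet, and each device keeps the packet from its first roaming visit. In the second half, each server collects the packet of the first such device of its own cell that makes a non-roaming activation. Ties are broken by index.

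A given device completes this trip with probability at least $\frac18\min\{1,\mu qH_0\}\min\{1,qH_0\}$. Multiplying by $n$ gives at least

$$
\frac18\min\Big\{n,\ \nu H_0,\ \frac{(\nu H_0)^2}{\mu n}\Big\}\ge\frac18 .
$$

Each server therefore receives a packet with a common probability $p\ge1-e^{-1/8}>1/9$. The source of the packet is uniform, because destinations are independent of activation times. Different servers use disjoint sets of devices, so their outcomes are independent.

**Broadcast.** Informed servers forward the message in every exchange. If $I$ servers are informed, the number $X$ of newly informed servers is binomial with mean $p(K-I)I/K\le I$. Hence $\mathbb E[X(I+X)]\le3I\,\mathbb EX$, and Cauchy–Schwarz gives

$$
\mathbb E\frac{X}{I+X}\ge\frac{\mathbb EX}{3I}.
$$

The potential $(K-I)/I$ decreases by $KX/(I(I+X))$. Its expectation thus contracts by the factor $1-p/3$. The potential is at least $1/K$ until everyone is informed. The failure probability after $l$ exchanges is therefore at most $K^2(1-p/3)^l$.

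**Random averaging.** Suppose that, in each of $l$ exchanges, a server receiving a packet replaces its state by the mean of the two states. Choose $l=O(\log K)$ with $(1-p/2)^l\le1/K$. The final state of server 1 is a convex combination of the initial states, with random weights $W_k$.

Given the contacts, $W$ is the law of a walk that starts at server 1, runs backward in time, and follows each received packet with probability $1/2$. Unconditionally, the walk jumps to a uniform server with probability $p/2$ at each step. Thus $\mathbb E[KW_k]\ge1/2$.

Now take two conditionally independent walks. If they are together, they separate with probability $\frac p2(1-\frac1K)$. If they are apart, they meet with probability at most $1/K$. Hence

$$
\mathbb E\sum_kW_k^2\le(1-p/2)^l+\frac2{pK}\le\frac{19}K .
$$

By symmetry, $\mathbb E(KW_k)^2\le38$ for $k\ne1$. With $\vartheta=1/76$, we obtain

$$
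\mathbb E(1-\vartheta KW_k)^2\le1-\frac1{152}\qquad(k\ne1). \tag{3}
$$

**Correcting the weights.** Server 1 starts with $\hat S=S_1/K$ and $\varrho=(0,1,\dots,1)$. It maintains the identity

$$
\frac1K\sum_kS_k=\hat S+\frac1K\sum_k\varrho_kS_k .
$$

In one iteration it broadcasts $\varrho$. Server $k$ takes the state $(\varrho_kS_k,e_k)$, where $e_k$ is the $k$-th basis vector of $\mathbb R^K$. Random averaging gives server 1 both $\sum_kW_k\varrho_kS_k$ and $W$. It adds $\vartheta\sum_kW_k\varrho_kS_k$ to $\hat S$ and multiplies each $\varrho_k$ by $1-\vartheta KW_k$. This preserves the identity.

Run $O(\log(K/\delta))$ iterations. With $O(\log(K/\delta))$ exchanges per broadcast, all broadcasts succeed with probability at least $1-\delta/2$. The weights are independent across iterations and independent of the broadcasts. By (3) and Markov's inequality, $\max_k|\varrho_k|\le\delta$ at the end, except with probability $\delta/2$. ∎

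## VIII. Proof of Lemma 2

There are at most $4T\le12Z$ network operations, so all succeed with probability at least $1-12Z\delta\ge0.97$. Their rounds are fixed in advance. Condition on the contacts in those rounds, with all operations successful. The contacts in the remaining rounds keep their original law.

**Control variates.** During a refresh at $\theta$, let $e=c_i-\nabla f_i(\theta)$ and let $\chi$ be the mini-batch noise. An activation replaces $e$ by $e+\frac12\mathcal Q(\chi-e)$. Its second moment is at most

$$
\tfrac14\mathbb E\|e+\chi\|^2+\tfrac14\mathbb E\|\chi-e\|^2\le\tfrac12(\|e\|^2+3s\epsilon).
$$

Write $\Xi=\frac1N\sum_i\mathbb E\|c_i-\nabla f_i(\theta)\|^2$. A refresh of $r$ rounds therefore changes $\Xi$ to at most $e^{-qr/2}\Xi+3s\epsilon$. The first refresh leaves $\Xi\le(1+3s)\epsilon$.

Successive refresh points are at most $P\eta$ apart. Moving to the next one and refreshing gives

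$$
\Xi_{\rm new}\le\tfrac14(2\Xi+2P^2\epsilon)+3s\epsilon .
$$

By induction, $\Xi\le(P^2+6s)\epsilon$ after every refresh. Also, $\Xi\le CZ\epsilon$ throughout each refresh.

**Sampling errors.** Define the *ideal* value of a poll by replacing Average, if it is used, with the exact average. In either implementation, each device contributes in each round independently and with the same probability. The expected number of contributions is at least $b$. Given the past, the ideal value is thus unbiased, with variance at most

$$
\frac{2}{bN}\sum_i\mathbb E\|\phi_i\|^2 .
$$

At level $j<J$, the two points are at most $2^j\eta$ apart, so $\mathbb E\|\phi_i\|^2\le(4^j+6s)\epsilon$. At level $J$, the average second moment is at most $\Xi+3s\epsilon\le(4^J+9s)\epsilon$. The ideal error at level $j$ therefore has second moment at most $18\gamma_j\epsilon$.

Unrolling $v^t$ uses at most one poll from each level. The ideal errors are martingale differences, so their sum has second moment at most $18\epsilon\sum_j\gamma_j=18\epsilon$.

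**Averaging errors.** The exact average of the ledgers is $\frac1N\sum_ic_i$. Apart from the ideal errors, $v^t-\nabla f(\theta^t)$ thus consists of at most $J+2\le CZ$ errors of Average.

For a poll, the triangle inequality gives $\mathbb E\frac1K\sum_k\|S_k\|\le C\sqrt{Z\epsilon}$. For the ledgers, each refresh round adds at most $Cq\sqrt{Z\epsilon}$ to this quantity, and there are at most $CZ/q$ such rounds. By Lemma 1, the total expected norm of these errors is at most $C\delta Z^{5/2}\sqrt\epsilon\le C\sqrt\epsilon$. ∎

## IX. Proof of Theorem 1

**Accuracy.** Smoothness and the normalized step give

$$
f(\theta^{t+1})\le f(\theta^t)-\eta\|\nabla f(\theta^t)\|+2\eta\|v^t-\nabla f(\theta^t)\|+\tfrac12L\eta^2 .
$$

Sum over $t$ and apply Lemma 2. Conditionally on success of the network operations,

$$
\mathbb E\|\nabla f(\hat\theta)\|\le\frac{\Delta}{\eta T}+C\sqrt\epsilon\le C'\sqrt\epsilon .
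$$

By Markov's inequality, $\|\nabla f(\hat\theta)\|^2\le16C'^2\epsilon$ with probability at least $0.97\cdot\frac34>\frac23$. Rescaling $\epsilon$ gives the required accuracy and changes the bounds below only by constants.

**Rounds.** Level $j$ is polled at most $2T/2^j$ times, and $\mathcal T(b_j)\le\mathcal T(4^j+s)/\gamma_j$. The polls therefore use at most

$$
CT\sum_j\frac{a_j}{\gamma_j}=CT\Big(\sum_j\sqrt{a_j}\Big)^2
$$

rounds. Moreover,

$$
a_j\le2^{-j}\Big(1+\frac s{Km}+\min\Big\{\frac s\nu,\hat\tau\Big\}\Big)+\frac{2^j}{Km}+\min\Big\{\frac{2^j}\nu,\frac{\hat\tau}{2^j}\Big\}.
$$

Taking square roots and summing the geometric series gives

$$
\Big(\sum_j\sqrt{a_j}\Big)^2\le C\Big(1+\frac{P+s}{Km}+\min\Big\{\frac s\nu,\hat\tau\Big\}+\min\Big\{\hat\tau,\sqrt{\frac{\hat\tau}\nu}\Big\}\Big)
\le C\Big(\frac{\sqrt N+s}{Km}+(1+\kappa)\log^2Z\Big).
$$

The refreshes use at most $C(T/P)(\hat\tau+1/q)+Cq^{-1}\log Z$ rounds, where $1/q=N/(Km)$. Since $\tau\nu\le1+\sqrt{\mu n}\le N$, we have $\tau/P\le\kappa$. Hence $\hat\tau/P\le(1+\kappa)\log^2Z$. Adding the two costs proves the theorem. ∎

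## X. Proof of Theorem 2

### A. Proof outline

We hide a chain of directions that must be found in order. Each sample gives only a weak clue about the next direction, and clues from the same cell share a large bias. Progress therefore requires information from many cells or many visitors. In a short time window, no device can obtain either.

### B. Key lemmas

Fix a chain length $T$, amplitudes $\lambda\ge1$ and $\varsigma\ge0$, and $2RB$ samples per device. Let $\mathbb R^M$ have one basis vector $e_0$ and one further basis vector for each cell, each device and each sample.

Center the cell vectors over all cells, the device vectors over all devices, and the sample vectors within each device. Call the results $z^{\rm cell}_k$, $z^{\rm dev}_i$ and $z_\xi$. They have norm at most one. Put

$$
A_i=e_0+\lambda z^{\rm cell}_{h(i)}+\lambda z^{\rm dev}_i,\qquad A_\xi=A_i+\varsigma z_\xi\quad(\xi\in\mathcal D_i).
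$$

Write $x=(x_1,\dots,x_T)$ with $x_l\in\mathbb R^{d_0}$. Leftover coordinates of $\mathbb R^d$ are unused. Let $U_1,\dots,U_T$ be independent, uniformly distributed $d_0\times M$ matrices with orthonormal columns. Set

$$
\psi(z)=\frac{z}{\sqrt{1+\|z\|^2}},\qquad y_l=\langle U_le_0,\psi(x_l)\rangle,\qquad y_0=1 .
$$

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$
f_i(x)=\sum_{l=1}^T\Big[\tfrac12\|x_l\|^2-\Gamma(y_{l-1})\big(1+\langle U_lA_i,\psi(x_l)\rangle\big)\Big],
$$

$$
f_i(x;\xi)=f_i(x)-\varsigma\sum_{l=1}^T\pi_l\,\langle U_lz_\xi,\psi(x_l)\rangle,\qquad
\pi_l=\Gamma(y_{l-1})\prod_{j=l}^T(1-\Gamma(y_j)).
$$

The sample losses average to $f_i$. The global loss $f$ is obtained from $f_i$ by replacing $A_i$ with $e_0$.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ such that:*

1. *each $f_i$ is $C_1\lambda$-smooth, $\|\nabla f_i(0)\|\le3\lambda$, and $f(0)-\inf f\le2T$;*
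2. *$\|\nabla f_i(x;\xi)-\nabla f_i(x)\|\le C_1\varsigma$ everywhere;*
3. *$\|\nabla f(x)\|\ge c_1$ whenever $y_T\le1/2$.*

Put $g=2\sqrt\epsilon/c_1$ and $\rho=C_1\lambda g/L$, and replace every loss $F$ by $\theta\mapsto g\rho F(\theta/\rho)$. Choose

$$
\varsigma=\frac{\sigma}{C_1g},\qquad T=\Big\lfloor\frac{\Delta}{2g\rho}\Big\rfloor=\Big\lfloor\frac{c_1^2L\Delta}{8C_1\lambda\epsilon}\Big\rfloor . \tag{4}
$$

For $\lambda^2\le N$ and large $C_0$, the scaled instance satisfies Assumptions 1 and 2. It has $\|\nabla f\|^2>\epsilon$ whenever $y_T\le1/2$. We continue to work in the unscaled variable $x$.

**Lemma 4.** *Let $U$ be distributed as $U_1$. Suppose that, for $t=1,\dots,Q$, a deterministic adaptive procedure chooses $x^t$, observes $U^\top x^t$, chooses $w^t$ and observes $Uw^t$. If $d_0>2Q$, then with probability at least $1-64QM/(d_0-2Q)$,*

$$
x^Q=o+Uw,\qquad w\in\operatorname{span}\{w^1,\dots,w^{Q-1}\},\qquad\|U^\top o\|\le\|o\|/8 .
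$$

The *past* of an activation consists of that activation and all activations from which information can reach its computations. It depends only on the contacts.

Let $c_0\le1/4$ be a small absolute constant, and assume $1/c_0\le\lambda^2\le N$. Call a window of consecutive rounds *good* if, for each activation in it, there is a set $\mathcal C$ of cells such that:

- $|\mathcal C|\le\min\{K/2,\ c_0\lambda^2\}$;
- within the window, its past contains at most $c_0\max\{\lambda^2,s\}$ activations of devices whose homes lie outside $\mathcal C$.

A single round is always good, with $\mathcal C=\emptyset$.

The *progress* at a given time is the largest $l$ such that some evaluation so far had $y_l>1/4$. It is initially zero.

**Lemma 5.** *For small enough $c_0$ and large enough $d_0$, the following hold with probability at least $0.9$, given any contacts. During the first $R$ rounds, progress increases by at most one in each good window. If the final progress is at most $T-2$, the output has $y_T\le1/4$.*

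**Lemma 6.** *Let $\beta_0=2^{-12}$, $j_0=\lceil\log_4K\rceil$ and $1\le H\le\beta_0\tau/2$. With probability at least $1/2$, a window of $H$ rounds has the following property. For each activation there is a set $\mathcal C$ of at most $j_0$ cells such that, within the window, its past contains at most $j_0(2\nu H+\log(4K))$ activations of devices with homes outside $\mathcal C$.*

### C. Main proof of Theorem 2

Suppose that a window of $H$ rounds is good with probability at least $1/2$. We first show that

$$
R\ge c\,\frac{L\Delta}\epsilon\cdot\frac H\lambda . \tag{5}
$$

Divide time into cycles. A cycle ends after $H$ rounds, or earlier at the first round at which it ceases to be a good window. Each cycle is a union of at most two good windows. Its end is a stopping time, so the cycle lengths are independent and identically distributed. Each equals $H$ with probability at least $1/2$.

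Let $I=\lfloor(T-2)/2\rfloor$. By (4), $I$ exceeds any prescribed constant if $C_0$ is large. With probability at least $0.9$, the first $I$ cycles then last at least $HI/4$ rounds.

If $R\le HI/4$, Lemma 5 shows that the output has $\|\nabla f\|^2>\epsilon$ with probability at least $0.8$. By averaging, some fixed choice of $U_1,\dots,U_T$ has at least this failure probability. This proves (5).

Write $\ell=\log(2K)$. We apply (5) with the following choices, where $c$ is small and $C$ is large.

| $H$ | $\lambda^2$ | Why the window is good with probability $\ge1/2$ | Lower bound on $H/\lambda$, up to a constant |
|---|---|---|---|
| $1$ | $1/c_0$ | single round | $1$ |
| $\lfloor cN/(Km)\rfloor$ | $N$ | Markov's inequality | $\sqrt N/(Km)$ |
| $\lfloor cs/(Km)\rfloor$ | $1/c_0$ | Markov's inequality | $s/(Km)$ |
| $\lfloor c\tau\rfloor$ | $C\ell^2(1+\nu H)$ | Lemma 6 | $\ell^{-1}\min\{\tau,\sqrt{\tau/\nu}\}$ |
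| $\lfloor c\min\{\tau,s/(\nu\ell)\}\rfloor$ | $C\ell^2$ | Lemma 6 | $\ell^{-2}\min\{\tau,s/\nu\}$ |

In the second and third rows we take $\mathcal C=\emptyset$. The whole window contains at most $2KmH$ activations with probability at least $1/2$.

In the last two rows we use $j_0\le K/2$. Also $\nu H\le\sqrt N$, so $\lambda^2\le N$ once $N\ge C_0$. If $\nu=0$, the fourth row gives $\tau/\ell$ and the last row is not needed.

If a floor equals zero, the corresponding entry in the last column is $O(1)$, and the first row covers it. Finally,

$$
\kappa\le\min\{\tau,\sqrt{\tau/\nu}\}+\min\{\tau,s/\nu\}.
$$

Taking the largest of the five bounds proves the theorem. ∎

## XI. Proof of Lemma 3

**Part 1.** The map $\psi$ has norm at most one and is 1-Lipschitz. Its second derivative is bounded independently of $d_0$. Each summand of $f_i$ therefore has Hessian norm $O(\lambda)$ and involves two consecutive blocks. Separating the odd and even summands proves smoothness. Also, $\nabla f_i(0)=(-U_1A_i,0,\dots,0)$, $f(0)=-1$ and $f\ge-2T$.

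**Part 2.** Toss independent coins numbered $0,\dots,T$ with success probabilities $\Gamma(y_j)$. Then $\pi_l$ is the probability that the last success is coin $l-1$, so $\sum_l\pi_l\le1$. For numbers $|r_l|\le1$,

$$
\Big|\frac{\partial}{\partial y_j}\sum_l\pi_lr_l\Big|\le2\Gamma'(y_j)\prod_{l>j}(1-\Gamma(y_l)).
$$

Since $\Gamma\ge0$ has bounded second derivative, $\Gamma'^2\le C\Gamma$. The squares of the displayed derivatives thus sum to at most $C$. The remaining part of the gradient, obtained by differentiating the inner products, has squared norm at most $\sum_l\pi_l^2\le1$. Multiplying by $\varsigma$ proves the claim.

**Part 3.** Let $l\ge1$ be the first index with $y_l\le1/2$, and put $u=U_le_0$. Then

$$
\nabla_{x_l}f=x_l-\alpha\,\frac{u-y_l\psi(x_l)}{\sqrt{1+\|x_l\|^2}},\qquad
\alpha=1+\Gamma'(y_l)(1+y_{l+1})\in[1,C],
$$

with $\alpha=1$ if $l=T$.

If this vector vanished, we would have $x_l=ru$ with $r(1+r^2)^{3/2}=\alpha$. But $y_l\le1/2$ gives $r\le1/\sqrt3$, so the left side is at most $8/9$. Hence the vector never vanishes.

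Its norm is a continuous function of $(\langle u,x_l\rangle,\|x_l\|,\alpha)$ alone and tends to infinity with $\|x_l\|$. Compactness gives an absolute lower bound $c_1>0$. ∎

## XII. Proof of Lemma 4

Let $\mathcal K_t=\operatorname{span}\{x^{t'},Uw^{t'}:t'<t\}$. Let $o^t$ be the normalized component of $x^t$ orthogonal to $\mathcal K_t$, or zero if that component vanishes. The nonzero $o^t$ are orthonormal.

Replacing $U$ by $OU$, where $O$ is orthogonal and fixes $\mathcal K_t$ pointwise, leaves all earlier observations unchanged. The conditional law of $U$ is therefore invariant under such maps. Averaging over an orthonormal basis of $\mathcal K_t^\perp$ gives

$$
\mathbb E\|U^\top o^t\|^2\le\frac M{d_0-2Q}.
$$

By Markov's inequality, $\sum_t\|U^\top o^t\|^2\le1/64$ with the stated probability. In that case $\|U^\top o\|\le\|o\|/8$ on the span of the $o^t$. By construction, $x^Q$ lies in the sum of this span and $U\operatorname{span}\{w^t:t<Q\}$. ∎

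## XIII. Proof of Lemma 5

Fix the contacts and the random choices of the protocol. We may assume that every activation makes exactly $B$ evaluations.

Fix a block $l$ and all matrices except $U_l$. In block $l$, a sample gradient is a multiple of $x_l$ plus a vector $U_lw$. The multiple, the vector $w$, the loss value and the other gradient blocks are determined by the query, the sample and $U_l^\top x_l$.

Lemma 4 thus applies to any evaluation together with the earlier evaluations in its past. It also applies to the output together with all evaluations. For large $d_0$, a union bound makes its conclusion hold for all blocks, all evaluations and the output, with probability at least $0.9$. We work on this event.

Suppose that a good window starts with progress $l_0$. Consider the first evaluation in it with $y_l>1/4$ for some $l\ge l_0+2$. All earlier evaluations have $y_j\le1/4$ for every $j\ge l$. Their vectors $w$ in block $l$ are therefore multiples of the corresponding $A_\xi$. For evaluations before the window, $w=0$, because also $y_{l-1}\le1/4$.

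Let $\mathcal S$ be the set of samples used within the window in the past of this evaluation. We have shown that

$$
x_l=o+U_lw,\qquad w\in\operatorname{span}\{A_\xi:\xi\in\mathcal S\},\qquad\|U_l^\top o\|\le\|o\|/8 . \tag{6}
$$

We now construct $\zeta\in\mathbb R^M$ with $\|\zeta\|\le1/8$ and $\langle\zeta,A_\xi\rangle=1$ for all $\xi\in\mathcal S$. Its $e_0$ coordinate is zero, and its coordinates sum to zero in each centered group. Its inner product with a centered basis vector is therefore the corresponding coordinate.

Take $\mathcal C$ from the definition of a good window, and put $\beta=|\mathcal C|/(K-|\mathcal C|)\le1$. Give the cells in $\mathcal C$ the coordinate $1/\lambda$ and all other cells the coordinate $-\beta/\lambda$. This has squared norm at most $2c_0$ and satisfies the constraints from cells in $\mathcal C$. Every other constraint falls short by $1+\beta$.

Let $a$ be the number of activations counted in the definition of a good window. There are two cases.

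- **$a\le c_0\lambda^2$.** Give the coordinate $(1+\beta)/\lambda$ to each device involved in these activations. Give the opposite coordinate to equally many uninvolved devices with homes outside $\mathcal C$. These exist because at least $N/2$ devices have such homes and $a\le N/4$. The added squared norm is at most $8c_0$.
- **$c_0\lambda^2<a\le c_0s$.** Give the coordinate $(1+\beta)/\varsigma$ to each sample of $\mathcal S$ held outside $\mathcal C$. Give the opposite coordinate to equally many unused samples of the same device. These exist because a device uses at most $RB$ of its $2RB$ samples. By (4), the added squared norm is at most $8c_0sB/\varsigma^2\le Cc_0$.

For small $c_0$, both cases give $\|\zeta\|\le1/8$.

Since $\langle e_0,A_\xi\rangle=1$ as well, the vector $w$ in (6) satisfies $|\langle e_0,w\rangle|=|\langle\zeta,w\rangle|\le\|w\|/8$. Moreover, (6) gives $\|x_l\|^2\ge\frac78(\|o\|^2+\|w\|^2)$. Hence

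$$
|\langle U_le_0,x_l\rangle|\le\frac{\|o\|+\|w\|}8\le\frac{\|x_l\|}4 ,
$$

which contradicts $y_l>1/4$.

If the final progress is at most $T-2$, all vectors $w$ in block $T$ vanish. The same inequality with $w=0$ then applies to the output. ∎

## XIV. Proof of Lemma 6

Since $H\le D$, no backhaul message sent in the window arrives within it.

Call a roaming visit *linking* if the same device has another activation in the window. For each linking visit, draw a directed edge from the device's home to the visited server. Any two servers visited by one device then lie in the same component of the underlying undirected graph.

Within the window, the past of an activation thus stays in one component $\mathcal C$. Activations there by devices with homes outside $\mathcal C$ are roaming visits. It remains to bound the component sizes and the numbers of visits.

**Component sizes.** We have $\nu H\le\beta_0\max\{1,\sqrt{\mu n}\}$. Since $\nu=\mu qn$, this implies

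$$
n\mu qH\min\{1,qH\}\le\beta_0,\qquad n(\mu qH)^b\le\beta_0^{\,b}\quad(b\ge2). \tag{7}
$$

Consider the event that a cell has edges to $r$ specified servers. Partition these servers according to the device that supplies the edge. By (7), the expected number of devices that can supply a part of size $b\ge1$ is at most $(\beta_0/K)^b$. Distinct devices are independent, and there are at most $r!$ partitions. The event therefore has probability at most $r!\,(\beta_0/K)^r$. Edges leaving different cells are independent.

A component with more than $j_0$ vertices contains an oriented tree on $j=j_0+1$ vertices. The number of labeled trees with degrees $d_1,\dots,d_j$ is $(j-2)!/\prod_v(d_v-1)!$. There are at most $4^j$ degree sequences, and $\prod_vd_v\le2^j$. Hence the sum of $\prod_vd_v!$ over all labeled trees is at most $j!\,8^j$.

Allowing $2^j$ orientations, the probability of such a component is at most

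$$
\binom Kj\,j!\,16^j\Big(\frac{\beta_0}K\Big)^{j-1}\le16K\cdot256^{-j_0}\le\frac14 .
$$

**Roaming visits.** The number $X$ of roaming visits to one server is binomial with mean $\nu H$, so $\mathbb Ee^X\le e^{2\nu H}$. Therefore

$$
\Pr\big(X\ge2\nu H+\log(4K)\big)\le\frac1{4K}.
$$

A union bound over the servers, together with the bound on component sizes, proves the lemma. ∎
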